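# A direct proof of the deviation principles for Markov chain posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the moderate deviation principle of Eichelsbacher and Ganesh for the posterior distribution of a Markov transition matrix. It uses one application of Taylor's formula and no result from large deviation theory, and it removes two of the original hypotheses. We also prove the large deviation principle directly. Both original statements need a correction, which we supply.

**MSC subject classification**: 60F10, 62M05, 62F15

## 1 Introduction

As a finite Markov chain is observed for longer, the posterior distribution of its transition matrix typically concentrates at the true value. A large deviation principle (LDP) describes the mass left at a fixed distance from this value. A moderate deviation principle (MDP) describes the mass at distances that tend to zero more slowly than $n^{-1/2}$, where $n$ is the number of observations.

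For iid observations on a finite set, the LDP was proved by Ganesh and O'Connell [6] and the MDP by Eichelsbacher and Ganesh [4]. For Markov chains, the LDP goes back to Papangelou [9]; see also Paschalidis and Vassilaras [10]. Eichelsbacher and Ganesh [3] gave another proof of it and established the MDP, which is their main new result. Related questions for iid data are treated by Diaconis and Freedman [1], who give entropy bounds on posterior concentration valid for every sample sequence, and by Dudley and Haughton [2], who approximate posterior probabilities of half-spaces. Recently, Ermakov [5] found moderate deviation asymptotics for the sampling probability that the posterior puts substantial mass on a set away from the truth.

The only earlier proof of the Markov MDP known to us is that of [3]. It estimates the normalizing constant at scale $n^{-1/2}$ by splitting the parameter space into three regions. It then passes to the uniform prior, factorizes the posterior over rows, and applies the MDP of [4] to each row. Regular variation of the scaling sequence is used to reconcile the sample sizes of the rows. This gives a weak MDP, which is completed by exponential tightness.

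The proof below needs none of these reductions. We rescale the whole matrix at once, at the moderate deviation scale. A single Taylor identity shows that the rescaled relative entropy converges to a quadratic form and also has a global quadratic lower bound. Each half of the MDP then follows from one chain of inequalities, and the normalizing constant is just the case of the whole space. Neither regular variation nor a rate of convergence for the occupation frequencies is required.

The tools are classical. The argument is a form of Laplace's method, and our upper bound uses the usual tail estimate of that method (see Olver [8, Chapter 3]). Rescaling followed by Gaussian domination is familiar from proofs of the Bernstein–von Mises theorem (see, for example, Miller [7]). For the LDP we estimate the likelihood integral directly, in the spirit of [6]. Our contribution is to show that these tools suffice for the results of [3].

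Two corrections to [3] are necessary. The moderate deviation rate function stated there lacks a factor $1/2$, and the large deviation rate function needs modifying when the limiting matrix is excluded by the prior or by the data. Section 2 gives the correct statements, under no additional hypotheses, with examples showing that the changes are forced.

## 2 Statement of the main results

Let $\Omega$ be a finite set with at least two elements, and let $X_1,X_2,\ldots$ be a Markov chain on $\Omega$ with irreducible transition matrix $R$ and stationary distribution $\rho$. Write $\Theta=M_1(\Omega)^\Omega$ for the set of stochastic matrices. Write $V=M_0(\Omega)^\Omega$ for the space of real matrices with zero row sums, which has dimension $d=|\Omega|(|\Omega|-1)$. We use the Euclidean norm $|\cdot|$, and $m$ denotes Lebesgue measure on $V$ and on its translates. Measures on $\Theta$ are extended by zero outside $\Theta$.

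Let $N_n(i,j)$ be the number of $k\le n$ with $(X_k,X_{k+1})=(i,j)$. The occupation frequencies $\hat\pi_n$ and the empirical transition matrix $\hat P_n$ are given by

$$\hat\pi_n(i)=\frac1n\sum_jN_n(i,j),\qquad \hat p_n(i,j)=\frac{N_n(i,j)}{n\hat\pi_n(i)}.$$

A prior $\mathcal P$ on $\Theta$ gives the posterior

$$\mathcal P^n(A)=\frac{\int_A\prod_{i,j}q(i,j)^{N_n(i,j)}\,d\mathcal P(Q)}{\int_\Theta\prod_{i,j}q(i,j)^{N_n(i,j)}\,d\mathcal P(Q)},\tag{1}$$

where $0^0=1$. In speaking of the posteriors, we take it as understood that the denominators are positive.

**Assumption A**: Along the observed realization, $\hat P_n\to P$ and $\hat\pi_n\to\pi$, where $P$ is irreducible and every $\pi(i)$ is positive.

Define the relative entropy

$$H(P|Q)=\sum_{i,j}\pi(i)p(i,j)\log\frac{p(i,j)}{q(i,j)}\in[0,\infty].$$

In sums of this kind, terms with zero coefficient are omitted. Let

$$D=\{Q\in\Theta:\ q(X_k,X_{k+1})>0\text{ for all }k\}$$

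be the set of matrices compatible with the realization. It is open in $\Theta$, being defined by finitely many strict inequalities. Let $S$ be the support of the measure $\mathcal P(\cdot\cap D)$.

**Theorem 1** *Under Assumption A, the posteriors satisfy an LDP with the good rate function*

$$I(Q)=\begin{cases}H(P|Q)-\min_SH(P|\cdot),&Q\in S,\\+\infty,&Q\notin S.\end{cases}$$

*That is, $I$ has compact level sets and, for open $G$ and closed $F$ in $\Theta$,*

$$\liminf_{n\to\infty}\frac1n\log\mathcal P^n(G)\ge-\inf_GI,\qquad\limsup_{n\to\infty}\frac1n\log\mathcal P^n(F)\le-\inf_FI.$$

*If $P\in D\cap\operatorname{supp}\mathcal P$, then $I$ equals $H(P|\cdot)$ on $\operatorname{supp}\mathcal P$ and $+\infty$ elsewhere.*

The last formula is stated in [3, Theorem 1] under Assumption A alone, but it can fail in that generality. Take $\Omega=\{1,2\}$ and the realization $1,1,2,1,2,1,2,\ldots$, so that $p(1,2)=p(2,1)=1$. Let $U$ have all entries $1/2$. Under either of the priors $\delta_U$ and $(\delta_U+\delta_P)/2$, every posterior is $\delta_U$, although $H(P|U)=\log2$. Since the rate function of an LDP is unique, Theorem 1 contains every valid case of the statement in [3].

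**Corollary 1** *If $R\in\operatorname{supp}\mathcal P$, then almost surely the posteriors satisfy an LDP with rate function equal to $H(R|\cdot)$ on $\operatorname{supp}\mathcal P$ and $+\infty$ elsewhere.*

Indeed, almost surely $R\in D$, so that $\mathcal P(D)>0$ and the posteriors are defined. The ergodic theorem gives Assumption A with $P=R$ and $\pi=\rho$.

**Definition** (from [3]): A matrix $P\in\Theta$ is a *regular point* of the support of $\mathcal P$ if its entries are positive and, on some neighbourhood of $P$, the prior has a density with respect to $m$ that lies between two positive constants.

Nothing is required of the prior outside this neighbourhood. The main result is the following.

**Theorem 2** *Let Assumption A hold, and let $P$ be a regular point of the support of $\mathcal P$. Let $(b_n)$ be any positive sequence such that*

$$\frac{b_n}{n}\to0,\qquad\frac{b_n^2}{n}\to\infty,\tag{2}$$

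*and suppose that $|\hat P_n-P|=o(b_n/n)$. Put*

$$J(x)=\frac12\sum_{i,j}\frac{\pi(i)\,x(i,j)^2}{p(i,j)},\qquad x\in V.$$

*Then, for open $G$ and closed $F$ in $V$,*

$$\begin{aligned}
\liminf_{n\to\infty}\frac n{b_n^2}\log\mathcal P^n\Big(P+\frac{b_n}nG\Big)&\ge-\inf_GJ,\\
\limsup_{n\to\infty}\frac n{b_n^2}\log\mathcal P^n\Big(P+\frac{b_n}nF\Big)&\le-\inf_FJ.
\end{aligned}$$

In [3, Theorem 2] it is also assumed that $(b_n)$ is regularly varying and that $|\hat\pi_n-\pi|=o(b_n/n)$, and the rate function is written as $2J$. That constant cannot be right: it would give the upper bound $-2$ for $\{J\ge1\}$, whereas Theorem 2 gives the lower bound $-1$ for $\{J>1\}$.

The constant can also be checked on an example. Take the uniform prior on two states and the realization $1,1,2,2,1,1,2,2,\ldots$. When $4$ divides $n$, the posterior density of $q(1,1)$ at $\frac12+ub_n/n$ is proportional to

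$$\big(1-4u^2b_n^2/n^2\big)^{n/4}=\exp\big(-(u^2+o(1))\,b_n^2/n\big).$$

The matrix $x$ with rows $(u,-u)$ and $(0,0)$ has $J(x)=u^2$, in agreement with this.

**Corollary 2** *Let $R$ be a regular point of the support of $\mathcal P$, and let $b_n>0$ satisfy $b_n/n\to0$ and $b_n^2/(n\log\log n)\to\infty$. Then almost surely the bounds of Theorem 2 hold with $P=R$ and $\pi=\rho$.*

By the strong Markov property, the states that follow successive visits to $i$ are iid with law $r(i,\cdot)$. The number of visits up to time $n$ is almost surely asymptotic to $n\rho(i)$. The law of the iterated logarithm for Bernoulli variables therefore gives $|\hat P_n-R|=O(\sqrt{\log\log n/n})=o(b_n/n)$ almost surely, and Theorem 2 applies.

**Remark**: The proofs do not use the fact that the matrices are square. They cover chains of known order $k$ on indexing the rows by $\Omega^k$ and taking $d=|\Omega|^k(|\Omega|-1)$.

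## 3 Proofs of the results

The two proofs are independent. In each we bound the unnormalized posterior mass of a set, and then apply the same bounds to the whole space.

**Proof of Theorem 1**: Put $w_n(i,j)=N_n(i,j)/n$ and $w(i,j)=\pi(i)p(i,j)$, so that $w_n\to w$. Define

$$L_n(Q)=\sum_{i,j}w_n(i,j)\log\frac1{q(i,j)},\qquad L(Q)=\sum_{i,j}w(i,j)\log\frac1{q(i,j)}.$$

The function $L:\Theta\to[0,\infty]$ is continuous, and $H(P|Q)=L(Q)-L(P)$. On $D$ we have $L_n\to L<\infty$ pointwise, since a transition that never occurs contributes to neither sum.

For large $n$, every transition that ever occurs has already occurred, so $L_n=\infty$ outside $D$. Hence $\mathcal P(D)>0$, and (1) reads

$$\mathcal P^n(A)=\frac{W_n(A)}{W_n(\Theta)},\qquad W_n(A)=\int_{A\cap D}e^{-nL_n}\,d\mathcal P.$$

Let $G$ be open and $t>\inf_{G\cap S}L$. The open set $G\cap\{L<t\}$ meets $S$, so its intersection with $D$ has positive prior mass. On that intersection $e^{n(t-L_n)}\to\infty$, so $e^{nt}W_n(G)\to\infty$ by Fatou's lemma. Thus

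$$\liminf_{n\to\infty}\frac1n\log W_n(G)\ge-\inf_{G\cap S}L.\tag{3}$$

Let $F$ be closed and $0<\theta<1$. For large $n$ we have $w_n\ge\theta w$ entrywise, and so $L_n\ge\theta L$ on $\Theta$. Therefore $W_n(F)\le\exp(-n\theta\inf_{F\cap S}L)$. Letting $n\to\infty$ and then $\theta\to1$ gives

$$\limsup_{n\to\infty}\frac1n\log W_n(F)\le-\inf_{F\cap S}L.\tag{4}$$

With $F=G=\Theta$, these bounds give $n^{-1}\log W_n(\Theta)\to-\min_SL$, which is finite because $S$ meets $D$. Subtracting this limit from (3) and (4) proves the LDP. The level sets of $I$ are compact because $S$ is compact and $L$ is continuous.

Finally, let $P\in D\cap\operatorname{supp}\mathcal P$. The transitions that occur are then exactly those with $p(i,j)>0$, so $H(P|\cdot)=\infty$ outside $D$. Since $D$ is open, $S\cap D=D\cap\operatorname{supp}\mathcal P$. This set contains $P$, so $\min_SH(P|\cdot)=0$, and the last assertion follows. ∎

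**Proof of Theorem 2**: Write

$$\varepsilon=\frac{b_n}n,\qquad a=n\varepsilon^2=\frac{b_n^2}n,\qquad y_n=\frac{\hat P_n-P}\varepsilon,$$

so that $\varepsilon\to0$, $a\to\infty$ and $y_n\to0$. We take $n$ large enough that $a\ge1$ and all $N_n(i,j)$ are positive.

*Rescaling.* For $x\in V$ let $Q=P+\varepsilon x$, and set

$$f_n(x)=\frac1{\varepsilon^2}\sum_{i,j}\hat\pi_n(i)\hat p_n(i,j)\log\frac{\hat p_n(i,j)}{q(i,j)}$$

if $Q$ has positive entries, and $f_n(x)=\infty$ otherwise. The integrand in (1) is $e^{-af_n(x)}$ times a factor that does not depend on $x$. Define a measure on $V$ by $\nu_n(A)=\varepsilon^{-d}\mathcal P(P+\varepsilon A)$. Then

$$\mathcal P^n(P+\varepsilon A)=\frac{Z_n(A)}{Z_n(V)},\qquad Z_n(A)=\int_Ae^{-af_n}\,d\nu_n.\tag{5}$$

The total mass of $\nu_n$ is $\varepsilon^{-d}$. Since $P$ is regular, there are constants $C,\delta>0$ such that, on the ball $\{|x|<\delta/\varepsilon\}$, the measure $\nu_n$ has a density between $1/C$ and $C$ with respect to $m$.

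*Taylor's formula.* For $u,v>0$ there is a $\xi$ between $u$ and $v$ such that

$$u\log\frac uv-u+v=\frac{(u-v)^2}{2\xi}.$$

This holds because the left side, as a function of $u$, vanishes at $v$ together with its first derivative, and has second derivative $1/u$. Take $u=\hat p_n(i,j)$ and $v=q(i,j)$. The terms $v-u$ sum to zero along each row, so wherever $f_n$ is finite,

$$f_n(x)=\frac12\sum_{i,j}\frac{\hat\pi_n(i)\,\big(x(i,j)-y_n(i,j)\big)^2}{\xi_{ij}},\tag{6}$$

with $\xi_{ij}$ between $\hat p_n(i,j)$ and $p(i,j)+\varepsilon x(i,j)$.

For $x$ in a bounded set, (6) applies for all large $n$, and $\xi_{ij}\to p(i,j)>0$ uniformly. Hence

$$f_n\to J\quad\text{uniformly on bounded sets.}\tag{7}$$

Moreover, $\xi_{ij}\le1$ always. Put $c=\min_i\pi(i)/8$. For large $n$ we have $\hat\pi_n(i)\ge4c$ for all $i$, and $2c|y_n|^2\le1$. Then (6) gives

$$f_n(x)\ge2c|x-y_n|^2\ge c|x|^2-1\quad\text{for all }x\in V.\tag{8}$$

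*Lower bound.* Let $G$ be open and $t>\inf_GJ$. Choose a ball $B\subseteq G$ with $\sup_BJ<t$. For large $n$, it lies in $\{|x|<\delta/\varepsilon\}$, and $f_n\le t$ on $B$ by (7). Hence

$$e^{at}Z_n(G)\ge\nu_n(B)\ge m(B)/C>0.\tag{9}$$

*Upper bound.* Let $F$ be closed and $t<\inf_FJ$. For large $n$ we have $f_n\ge t$ throughout $F$: use (7) where $c|x|^2\le t+1$, and (8) elsewhere. Since $a\ge1$, it follows that $a(t-f_n)\le t-f_n\le t+1-c|x|^2$ on $F$. Integrating inside and outside the ball $\{|x|<\delta/\varepsilon\}$ gives

$$e^{at}Z_n(F)\le e^{t+1}\int_Ve^{-c|x|^2}d\nu_n\le e^{t+1}\Big(C\int_Ve^{-c|x|^2}dm+\varepsilon^{-d}e^{-c\delta^2/\varepsilon^2}\Big),\tag{10}$$

and the right side stays bounded as $\varepsilon\to0$.

Take logarithms in (9) and (10), divide by $a$, and let $n\to\infty$. Letting $t$ tend to the respective infimum, we obtain

$$\liminf_{n\to\infty}\frac1a\log Z_n(G)\ge-\inf_GJ,\qquad\limsup_{n\to\infty}\frac1a\log Z_n(F)\le-\inf_FJ.$$

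The choice $F=G=V$ shows that $a^{-1}\log Z_n(V)\to0$. By (5), the theorem follows. ∎
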